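\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sonc}{\mathrm{sonc}}
\newcommand{\sage}{\mathrm{sage}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Lim}{Lim}

\title[Coefficientwise conic approximations]{Coefficientwise conic approximations of non-negative polynomials and of the moment cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

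\begin{document}

\begin{abstract}
Call a polynomial $\eps$-robust if it stays non-negative whenever each coefficient is changed by a relative amount of at most $\eps$. For fixed $n\ge3$ and even $d\ge4$, we show that a conic program certifying all $\eps$-robust polynomials of degree at most $d$ in $n$ variables needs a semidefinite block of order $\exp(\Theta(\eps^{-1/4}))$, however many exponential and power cones it uses, and that such an order suffices. The upper bound comes from a Positivstellensatz without denominators. In particular, for every positive definite form $p$, the form $p(x_1^k,\dots,x_n^k)$ is a sum of squares for all large $k$. We also show that, for even supports, the dual SONC cone is the tightest scale-invariant relative entropy relaxation of the moment cone.
\end{abstract}

\maketitle

\section{Introduction}

A certificate of non-negativity is most useful in optimization when the search for it is a conic program. Sums of squares lead to semidefinite programs. The sums of non-negative circuit polynomials (SONC) of Iliman and de Wolff \cite{IdW} and the closely related SAGE functions of Chandrasekaran and Shah \cite{CS} lead to programs over the exponential cone. Dressler, Naumann and Theobald \cite{DNT} used the exponential cone to describe the dual SONC cone, which is an outer approximation of the moment cone. For univariate quartics they found that one Hankel determinant accounts for the difference between the two.

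Neither kind of certificate is affected by a rescaling $x_i\mapsto t_ix_i$ of the variables. The usual way of closing the gap to non-negativity, by a fixed multiplier \cite{Rez95}, gives up this property (see \cite{DDGH} for the copositive case). This raises two questions. Can the exponential cone do better than SONC while keeping scale invariance? And what does it cost to close the gap when semidefinite constraints are allowed as well?

Let $\cA\subseteq\N_0^n$ be finite and non-empty, and let $\cA_d=\{\alpha\in\N_0^n:|\alpha|\le d\}$. We identify $\R^{\cA}$ with the space of polynomials $f=\sum_{\alpha\in\cA}c_\alpha x^\alpha$, and we set $f^\sharp(x)=\sum_\alpha|c_\alpha x^\alpha|$. For $0\le\eps<1$, let
\[
 P_\eps(\cA)\ =\ \{f\in\R^{\cA}\,:\,f\ge\eps f^\sharp\text{ on }\R^n\}.
\]
This convex cone consists of the polynomials that stay non-negative when each $c_\alpha$ is changed by at most $\eps|c_\alpha|$. It is invariant under rescaling, and $P_0(\cA)$ is the cone of non-negative polynomials.

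\begin{definition}\label{de:lift}
A \emph{lift} of a convex cone $\cC$ is a representation
\[
 \cC=\pi\big(V\cap(K_1\times\dots\times K_l)\big)
\]
with a linear subspace $V$ and a linear map $\pi$. Each $K_i$ is either a cone of positive semidefinite matrices, or a closed convex cone of dimension at most three that is definable in the real exponential field $\R_{\exp}$. The \emph{block size} of the lift is the least $m\ge2$ such that all the matrices have order at most $m$.
\end{definition}

The three-dimensional cones include the exponential cone and all power cones. Thus linear, second-order cone, geometric and relative entropy programs have block size two. The number $l$ of factors is not restricted.

Our main result, Theorem~\ref{th:main}, says that for fixed $n\ge3$ and even $d\ge4$ the least block size of a lift of a cone $\cC$ with $P_\eps(\cA_d)\subseteq\cC\subseteq P_0(\cA_d)$ is
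\[
 \exp\big(\Theta(\eps^{-1/4})\big).
\]
Dually, this is the cost of approximating every entry of a moment vector on the orthant within a factor $1\pm\eps$ (Corollary~\ref{co:moments}). If errors are instead measured in a norm, then a net gives a linear program of size polynomial in $1/\eps$.

The upper bound holds for every support. We show in Theorem~\ref{th:power} that $f(x_1^k,\dots,x_n^k)$ is a sum of squares whenever $f\in P_\eps(\cA)$ and $k\ge\exp(C\eps^{-1/4})$. This applies to every positive definite form (Corollary~\ref{co:forms}). The lower bound starts from a structure theorem for lifts (Theorem~\ref{th:structure}), which also answers the first question: for even supports, the SONC cone is the largest scale-invariant cone of non-negative polynomials with a lift of block size two (Corollary~\ref{co:sonc}).

The closest earlier work concerns exact semidefinite lifts. Scheiderer \cite{Sch} proved that $P_0(\cA_d)$ has none outside Hilbert's cases. Bodirsky, Kummer and Thom \cite[Theorem~3.15]{BKT} showed that $P_0(\cA)$ has one if and only if a single power substitution turns all its elements into sums of squares. Averkov \cite{Ave} studied block size systematically and proved that the SONC cone has a semidefinite lift of block size two; see also \cite{WM}. For approximate lifts, the lower bounds of Lee, Raghavendra and Steurer \cite{LRS} grow with the dimension, whereas here the dimension is fixed.

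Power substitutions go back to Reznick \cite{Rez89}. Powers and Reznick \cite{PR} proved that they turn the forms derived from the arithmetic-geometric inequality into sums of squares, and that they never do so for the Horn form. So some margin of positivity is needed in general. Qualitative convergence on the orthant is suggested by the representation of positive definite functions as Laplace transforms (see \cite{Dev} and \cite[Proposition~3.6]{BKT}). We are not aware of an earlier bound on $k$ in terms of the margin.

Section~\ref{se:lifts} treats lifts that certify all rescalings of a polynomial. Section~\ref{se:power} proves the Positivstellensatz and is independent of Section~\ref{se:lifts}. Section~\ref{se:size} proves the matching lower bound and its dual version.

\section{Lifts and rescalings of the variables}\label{se:lifts}

We use logarithmic coordinates $x=e^\xi=(e^{\xi_1},\dots,e^{\xi_n})$. An \emph{$m$-term sum} is a real linear combination of at most $m$ functions $e^{\lambda\cdot\xi}$ with $\lambda\in\R^n$. An \emph{elementary function} has the form $c\,e^{\lambda\cdot\xi}h(\ell(\xi))$, where $c>0$, $\ell$ is affine, and
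\begin{equation}\label{eq:h}
 h(u)=1-\theta+\theta e^u-e^{\theta u}\quad(0<\theta<1)\qquad\text{or}\qquad h(u)=e^u-1-u .
\end{equation}

\begin{thm}\label{th:structure}
Let $\cC\subseteq P_0(\cA)$ have a lift of block size $m$, and suppose that $f(t_1x_1,\dots,t_nx_n)\in\cC$ for all $t\in\R_{>0}^n$. Then $f(e^\xi)$ is a finite sum of squares of $m$-term sums and of elementary functions. In particular, it is a pointwise convergent series of squares of $m$-term sums.
\end{thm}

For purely semidefinite lifts, this is close to what the method of \cite[Theorem~2.13 and Proposition~3.11]{BKT} gives. We use a limit argument that also covers transcendental cones.

Let $C_{\sage}(\cA)$ be the closed convex cone of sums of polynomials in $\R^{\cA}$ that are non-negative on $\R_{>0}^n$ and have at most one negative coefficient. It has a lift over exponential cones \cite{CS}. If $\cA\subseteq(2\N_0)^n$, it equals the SONC cone $C_{\sonc}(\cA)$ \cite{FdW,MCW}.

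\begin{cor}\label{co:sonc}
Among the cones $\cC\subseteq P_0(\cA)$ that have a lift of block size two and are invariant under $x_i\mapsto t_ix_i$ for all $t_i\ne0$, there is a largest one, namely
\[
 \{f\in\R^{\cA}\,:\,f(s_1x_1,\dots,s_nx_n)\in C_{\sage}(\cA)\text{ for all }s\in\{\pm1\}^n\}.
\]
For $\cA\subseteq(2\N_0)^n$ this cone is $C_{\sonc}(\cA)$.
\end{cor}

In the proofs, definable means definable with parameters in $\R_{\exp}$. By Wilkie's theorem \cite{Wil}, every definable subset of $\R$ is a finite union of points and intervals. We use three standard consequences \cite{vdD}: a definable family of non-empty sets has a definable selection, definable functions are measurable, and a bounded definable function of one variable has a limit at infinity. Hence
\[
 \Lim\ =\ \lim_{\eta_1\to\infty}\cdots\lim_{\eta_n\to\infty}
\]
exists on bounded definable functions of $\eta\in\R^n$. It preserves sums, products, inequalities and definability in parameters, and it is invariant under translations of $\eta$.

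\begin{lemma}\label{le:limit}
Let $\kappa(\eta,\xi)=\sum_{i=1}^ra_i(\eta)b_i(\xi)$ be definable, and let $\eta\mapsto\kappa(\eta,\eta+\xi)$ be bounded for each $\xi$. Then
\[
 g(\xi):=\Lim\kappa(\eta,\eta+\xi)=\sum_\lambda p_\lambda(\xi)e^{\lambda\cdot\xi}
\]
with distinct $\lambda\in\R^n$ and non-zero polynomials $p_\lambda$ satisfying $\sum_\lambda(1+\deg p_\lambda)\le r$.
\end{lemma}

\begin{proof}
Translation invariance gives $g(\xi-\xi')=\Lim\kappa(\eta+\xi',\eta+\xi)$. So all minors of order $r+1$ of the kernel $g(\xi-\xi')$ vanish, and the translates of $g$ span a space $W$ of dimension at most $r$. The representation of $\R^n$ on $W$ by translations is definable, hence measurable, hence continuous. It therefore equals $\exp(\sum_i\xi_iX_i)$ with commuting operators $X_i$.

If some $X_i$ had a non-real eigenvalue, the set of $t\in\R$ for which $\exp(tX_i)$ has a negative eigenvalue would be definable, infinite and discrete, which is impossible. So $g$ is an exponential polynomial with real exponents. Finally, $W$ contains $qe^{\lambda\cdot\xi}$ for every derivative $q$ of $p_\lambda$ of any order, which gives the bound.
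\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
We begin with the factorization argument of \cite{GPT}. Replace $K=K_1\times\dots\times K_l$ by its smallest face containing $V\cap K$, and pass to the span of this face. The factors remain of the allowed types, and $V$ now meets the interior of $K$. So every linear functional on $V$ that is non-negative on $V\cap K$ extends to an element of $K^*$.

Choose a preimage $a(\eta)\in V\cap K$ of $f(e^{-\eta_1}x_1,\dots,e^{-\eta_n}x_n)$ and an extension $b(\xi)\in K^*$ of $y\mapsto\pi(y)(e^\xi)$, both definably. Then
\[
 f(e^{\xi-\eta})=\sum_i\langle a_i(\eta),b_i(\xi)\rangle .
\]
For a semidefinite factor, $\langle a_i,b_i\rangle$ is the sum of the squares of the entries of $a_i^{1/2}b_i^{1/2}$, and each entry is a kernel as in Lemma~\ref{le:limit} with $r\le m$. Every other factor contributes a non-negative kernel with $r\le3$. The boundedness assumption holds because all summands are non-negative. Applying $\Lim$, we obtain
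\begin{equation}\label{eq:decomp}
 f(e^\xi)=\sum_jg_j(\xi)^2+\sum_i\varphi_i(\xi),\qquad\varphi_i\ge0,
\end{equation}
where $g_j$ and $\varphi_i$ are as in Lemma~\ref{le:limit}, with $r=m$ and $r=3$ respectively.

Let $D$ be the largest degree of a polynomial coefficient in a summand of \eqref{eq:decomp}, and suppose $D\ge2$. In each summand keep the homogeneous parts of degree $D$ of the coefficients, and regard the result as a function $\sum_\lambda p_\lambda(\xi')e^{\lambda\cdot\xi}$ of two independent arguments. These functions add up to zero. For $g_j^2$ the function is a square. For $\varphi_i$ it is zero unless $D=2$ and $\varphi_i=pe^{\lambda\cdot\xi}$ with a non-negative quadratic $p$, in which case it is non-negative. Hence they all vanish, contrary to the choice of $D$. Thus $D\le1$, and the $g_j$ are $m$-term sums.

If $\varphi_i$ is a $3$-term sum without negative coefficients, it is a sum of squares of $1$-term sums. If it is a $3$-term sum with a negative coefficient, then the corresponding exponent lies strictly between the other two, and we can write
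\[
 \varphi_i=c\,e^{\lambda\cdot\xi}(1-\theta+\theta e^{\ell}-c'e^{\theta\ell}).
\]
Otherwise $\varphi_i=pe^{\lambda\cdot\xi}+c''e^{\mu\cdot\xi}$ with $\deg p=1$. Non-negativity forces $c''>0$ and makes the gradient of $p$ a negative multiple of $\mu-\lambda$, so that $\varphi_i=c\,e^{\lambda\cdot\xi}(e^\ell-\ell-c')$. In both cases $c>0$ and $\ell$ is affine and non-constant, and evaluation at $\ell=0$ gives $c'\le1$. So $\varphi_i$ is an elementary function plus the square of a $1$-term sum.

It remains to expand the functions \eqref{eq:h} into squares of $2$-term sums. We have $e^u-1-u=\sum_{j\ge1}2^{j-1}(e^{u/2^j}-1)^2$. For the other function, let $\psi_j$ be the piecewise linear interpolant of $\theta\mapsto e^{\theta u}$ with nodes $2^{-j}\Z$. Then $h(u)=\sum_{j\ge0}(\psi_j(\theta)-\psi_{j+1}(\theta))$. The $j$-th term is a non-negative multiple of $(e^{au/2}-e^{bu/2})^2$, where $[a,b]\ni\theta$ is a dyadic interval of length $2^{-j}$, and the factor does not depend on $u$.
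\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:sonc}]
The displayed cone has the required properties. Conversely, it suffices to show $f\in C_{\sage}(\cA)$ for $f\in\cC$. By Theorem~\ref{th:structure}, $f(e^\xi)$ is a finite sum of non-negative functions
\[
 \varphi=p(\xi)e^{\lambda\cdot\xi}+\sum_\mu a_\mu e^{\mu\cdot\xi},\qquad p\text{ affine},\ a_\mu\ge0 .
\]
Let $v\in(C_{\sage}(\cA))^*$ have positive entries; such vectors are dense in the dual cone. By \cite{CS} (see also \cite[Section~2]{DNT}), there are $\tau(\alpha)\in\R^n$ with $v_\alpha\log(v_\alpha/v_\beta)\le(\alpha-\beta)\cdot\tau(\alpha)$ for all $\alpha,\beta\in\cA$. This says that $\alpha\mapsto\log v_\alpha$ extends to a convex function $\psi\colon\R^n\to\R$. Choose a subgradient $\sigma(\lambda)$ of $\psi$ at every $\lambda$, and extend $v$ to exponential polynomials by $v(pe^{\lambda\cdot\xi})=p(\sigma(\lambda))e^{\psi(\lambda)}$. Then
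\[
 v(\varphi)\ge e^{\psi(\lambda)-\lambda\cdot\sigma(\lambda)}\varphi(\sigma(\lambda))\ge0 .
\]
Hence $v(f)\ge0$, and $f\in C_{\sage}(\cA)$.
\end{proof}

\begin{example}
A non-zero univariate SAGE polynomial has at most one positive zero. So $f=(x-1)^2(x-2)^2+\delta$ is not SAGE for small $\delta>0$. Although $f$ is strictly positive, no cone $\cC\subseteq P_0(\cA_4)$ with a relative entropy lift contains all its rescalings. This includes every fixed level of a SONC hierarchy with multipliers.
\end{example}

\section{Sums of squares after a power substitution}\label{se:power}

We write $f(x^k)$ for $f(x_1^k,\dots,x_n^k)$. For odd $k$ the substitution is a bijection of $\R^n$, so writing $f(x^k)$ as a sum of squares certifies $f\ge0$ on all of $\R^n$.

\begin{thm}\label{th:power}
For every $\cA$ there is a constant $C$ with the following property. If $0<\eps<1$, $f\in P_\eps(\cA)$ and $k\ge\exp(C\eps^{-1/4})$, then $f(x^k)$ is a sum of squares of polynomials.
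\end{thm}

For a form $p$ of degree $d$, equivalence of norms gives $p^\sharp(x)\le C|x|^d\max_{|y|=1}|p(y)|$. This yields the following consequence.

\begin{cor}\label{co:forms}
Let $p$ be a positive definite form of degree $d$ in $n$ variables whose minimum on the unit sphere is at least $\eps$ times its maximum. Then $p(x^k)$ is a sum of squares for every $k\ge\exp(C\eps^{-1/4})$, where $C$ depends only on $n$ and $d$.
\end{cor}

The idea of the proof is as follows. In logarithmic coordinates, polynomials in $x^{1/k}$ of bounded degree in $x$ reproduce oscillations up to a frequency of order $\log k$ (Lemma~\ref{le:approx}). So they can localize at scale $1/\log k$. At that scale $f$ can be replaced by its cubic Taylor polynomial with an error of order $(\log k)^{-4}$, and cubics present no obstruction (Lemmas~\ref{le:cubic} and~\ref{le:local}). The remaining work is to combine the local certificates without leaving the Newton polytope, uniformly in the coefficients of $f$.

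The role of the fourth order is familiar from the decomposition of non-negative smooth functions by Fefferman and Phong \cite{FP}. Sums of squares for quartically regularized cubics are studied in \cite{CZ}, with thresholds that depend on the coefficients. We need a uniform statement.

\begin{lemma}\label{le:cubic}
For every $r$ there is a constant $C_r$ such that, if $\deg p\le3$ and $p(y)+|y|^4\ge0$ on $\R^r$, then $p(y)+C_r|y|^4$ is a sum of squares.
\end{lemma}

\begin{proof}
Let $L$ be a linear functional on polynomials of degree at most four that is positive on non-zero squares, with $L(1)=1$. We construct a probability measure $\mu$ that agrees with $L$ up to degree three and satisfies $\int|y|^4d\mu\le C_rL(|y|^4)$. Then $L(p+C_r|y|^4)\ge\int(p+|y|^4)\,d\mu\ge0$. The lemma follows, since the cone of sums of squares is closed and multiples of such $L$ are dense in its dual.

Let $b=L(y)$. By the Cauchy--Schwarz inequality, $|b|^4\le L(|y|^4)$. Moreover, $8(|y|^4+|b|^4)-|y-b|^4$ is a sum of squares. So we may assume $b=0$. After a rotation and a dilation, $L(|y|^4)=1$ and $L(y_iy_j)=\sigma_i^2\delta_{ij}$ with $1\ge\sigma_1\ge\dots\ge\sigma_r>0$. For $i\le j\le l$, Cauchy--Schwarz gives $|L(y_iy_jy_l)|\le\sigma_l$.

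Fix, independently of $L$, finitely supported positive measures $\mu^\pm_{ijl}$ on the span of the coordinate axes $i,j,l$ whose moments of degree one and three vanish, except that $\int y_iy_jy_l\,d\mu^\pm_{ijl}=\pm1$. They exist, because one can take a signed measure with these moments and replace each negative atom by a positive atom at the opposite point.

For each triple, take the measure with the sign of $L(y_iy_jy_l)$, dilate it by $K/\sigma_l$, and multiply it by $|L(y_iy_jy_l)|\sigma_l^3/K^3\le\sigma_l^4/K^3$. The sum of these measures has the correct moments of degree one and three. Its mass is $O(K^{-3})$, its second moment matrix is at most $O(K^{-1})\operatorname{diag}(\sigma_i^2)$ in the semidefinite order, and its fourth moment is $O(K)$. Fix $K$ large in terms of $r$. A centered Gaussian measure of mass at least $1/2$ supplies the missing mass and second moments, and its fourth moment is $O(1)$.
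\end{proof}

For $\Omega\ge1$, let $\chi(y)$ be the positive multiple of $\prod_{i=1}^r\sinc^3(\Omega y_i)e^{-y_i^2}$ with $\int\chi^2=1$, where $\sinc y=(\sin y)/y$. The normalizing factor is $O(\Omega^{r/2})$. Since $\sinc^6$ has a finite fourth moment, we have for every fixed $K$
\begin{equation}\label{eq:chi}
 \int\chi(y)^2|y|^4e^{K|y|}dy=O(\Omega^{-4}).
\end{equation}

\begin{lemma}\label{le:local}
Let $H(u)=\sum_ia_ie^{\lambda_i\cdot u}$ on $\R^r$ with $|\lambda_i|\le\Delta$, where the $\lambda_i$ need not be distinct, and let $H^\sharp(u)=\sum_i|a_i|e^{\lambda_i\cdot u}$. Let $0<\eps<1$, and let $\eps\Omega^4$ be large enough in terms of $r$ and $\Delta$. Then
\[
 H(u)=\int_{\R^r}\chi(u-u_0)^2\,Q_{u_0}(u-u_0)\,du_0 ,
\]
where $Q_{u_0}$ is a polynomial of degree at most four with coefficients $O(H^\sharp(u_0))$. It is a sum of squares whenever $H\ge\eps H^\sharp$ on the unit ball around $u_0$.
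\end{lemma}

\begin{proof}
Let $T_3(y)=1+y+y^2/2+y^3/6$. By \eqref{eq:chi},
\begin{align*}
 A_i&:=\int\chi(y)^2e^{-\lambda_i\cdot y}\,T_3(\lambda_i\cdot y)\,dy=1+O(\Omega^{-4}),\\
 B_i&:=\int\chi(y)^2e^{-\lambda_i\cdot y}|y|^4dy=O(\Omega^{-4}).
\end{align*}
For a constant $K=K(r,\Delta)$ chosen below, put $a_i'=(a_i-K|a_i|B_i)/A_i$ and
\[
 p_{u_0}(y)=\sum_ia_i'e^{\lambda_i\cdot u_0}T_3(\lambda_i\cdot y),\qquad
 Q_{u_0}(y)=p_{u_0}(y)+KH^\sharp(u_0)|y|^4 .
\]
The integral identity holds by the definition of $a_i'$. For large $\eps\Omega^4$ we have $|a_i'-a_i|\le\eps|a_i|$.

Suppose that $H\ge\eps H^\sharp$ on the unit ball around $u_0$. Then $\sum_ia_i'e^{\lambda_i\cdot u}\ge0$ on this ball. Hence $p_{u_0}(y)\ge-K_0H^\sharp(u_0)|y|^4$, by Taylor's theorem for $|y|\le1$ and trivially for $|y|\ge1$. As $|a_i'|\le2|a_i|$, the constant $K_0$ depends only on $\Delta$. Take $K=C_rK_0$ and apply Lemma~\ref{le:cubic}.
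\end{proof}

For the rest of this section, $k$ is large and $\Lambda=\log k$. We call a quantity \emph{moderate} if its absolute value is at most $\exp(C\Lambda^{3/2})$, and \emph{tiny} if it is at most $C\exp(-c\Lambda^2)$. The positive constants $c,C$ may change from line to line. They depend only on $\cA$ and on data fixed in terms of $\cA$, such as the intervals below. The product of a moderate and a tiny quantity is tiny.

Let $I\subset[0,1)$ be a fixed compact interval of length $2\rho>0$, and let $w_I(t)=\max_{b\in I}|t|^{kb}$. A function $g$ on $\R\setminus\{0\}$ is \emph{$I$-approximable} if $\sup|g|/w_I$ is moderate and $\sup|g-p|/w_I$ is tiny for some polynomial $p$ with exponents in $kI$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The next proof uses the classical Blaschke product approach to M\"untz's theorem (see \cite{BE}).

\begin{lemma}\label{le:approx}
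Write $u=k\log|t|$, and let $v,v'=O(\Lambda^{3/2})$. The following functions are $I$-approximable.
\begin{enumerate}
\item $\mathbf 1_{\pm t>0}\,e^u\Phi(v-u)$.
\item $\Phi(v-u)$, provided that $0\in I$.
\item $\mathbf 1_{\pm t>0}\,u^je^{\zeta u-b(u-v)^2}\sinc^l(\Omega(u-v'))$, where $j,l\in\N_0$ and $b>0$ are fixed, $\zeta=O(1)$ is real, and $l\Omega\le\rho\Lambda/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a$ be the midpoint of $I$ and let $|\omega|\le\rho\Lambda/\pi$. We first approximate $e^{(a+i\omega)u}$ by the functions $e^{ju/k}$, where $j$ has a prescribed parity and $j/k$ lies in the interior of $I$. We work in the space of continuous functions $g$ for which $g(u)/\max_{b\in I}e^{bu}$ vanishes at infinity, normed by the supremum of this quotient.

Take a functional of norm one that annihilates these $e^{ju/k}$. Its value $M(z)$ on $e^{zu}$ is holomorphic and bounded by one on the strip $|\operatorname{Re}z-a|<\rho$. The map $z\mapsto\tan(\pi(z-a)/(4\rho))$ sends the strip onto the unit disc. It sends $a+i\omega$ to $iy$, where $y$ is real and $1-y^2\ge e^{-\pi|\omega|/(2\rho)}\ge k^{-1/2}$. At least $\rho k/2-1$ zeros of $M$ are sent to points $x\in[-1/2,1/2]$. For each of them, the Blaschke factor satisfies
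\[
 \Big|\frac{iy-x}{1-ixy}\Big|^2=1-\frac{(1-x^2)(1-y^2)}{1+x^2y^2}\le1-\frac1{2\sqrt k}.
\]
Hence $|M(a+i\omega)|\le e^{-c\sqrt k}$. By the Hahn--Banach theorem, this bounds the approximation error. Using both parities, we approximate $\mathbf 1_{\pm t>0}\,e^{(a+i\omega)u}$ by a polynomial in $t$ with error $e^{-c\sqrt k}w_I$.

By integration over $\omega$, it follows that $\mathbf 1_{\pm t>0}\,g(u)$ is $I$-approximable whenever
\[
 g(u)=\int e^{(a+i\omega)u}\hat g(\omega)\,d\omega,\qquad
 |\hat g(\omega)|\le K\exp\big(-c\max(0,|\omega|-\rho\Lambda/4)^2\big)
\]
with $K$ moderate. Indeed, the range $|\omega|>\rho\Lambda/\pi$ contributes only a tiny multiple of $w_I$.

The formula $\int\Phi(u-v)e^{-zu}du=e^{-zv+z^2/2}/z$ for $\operatorname{Re}z>0$ shows that this criterion applies to $\Phi(u-v)=1-\Phi(v-u)$, since $a>0$. After the reflection $u\mapsto-u$, it shows that the criterion applies to $e^u\Phi(v-u)$, since $a<1$. This proves (1) and (2). In (3) with $l=0$, the function $\hat g$ is bounded by a moderate multiple of a Gaussian. The factor $\sinc^l$ convolves it with a measure of total variation one on $[-l\Omega,l\Omega]$.
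\end{proof}

We now set up the proof of Theorem~\ref{th:power}. Since $\cA$ has finitely many subsets, we may assume that all $c_\alpha$ are non-zero. The case of a single monomial is trivial, so let $N=|\cA|\ge2$. The hypothesis lets us assume that $\eps\Lambda^4$ exceeds any given constant. Put $T=(\R\setminus\{0\})^n$, $E=\cA\cap(2\N_0)^n$, and
\[
 z_\alpha=|c_\alpha|^{1/k}x^\alpha,\qquad
 F=f(x^k)=\sum_{\alpha\in\cA}\sgn(c_\alpha)z_\alpha^k,\qquad
 Y=\sum_{\alpha\in E}z_\alpha^k .
\]
Averaging $f\ge\eps f^\sharp$ over all sign changes of $x$ gives
\begin{equation}\label{eq:Y}
 F^\sharp\le Y/\eps\le kY .
\end{equation}
Fix an even $D\ge k\deg f$. Let $L$ be a linear functional on the polynomials in $x$ of degree at most $D$ that is non-negative on squares, with $L(Y)=1$. Our aim is to prove
\begin{equation}\label{eq:aim}
 L(F)\ge-1/k .
\end{equation}
We will use that a polynomial which is a sum of squares of Laurent polynomials is a sum of squares of polynomials. The following lemma is a version of the mediated set argument of \cite{Rez89,PR}.

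\begin{lemma}\label{le:monomial}
Let $q$ be a Laurent monomial in $x$ with $|q|\le KY$ on $T$. Then $|q|=K'\prod_{\alpha\in E}z_\alpha^{kb_\alpha}$, where $K'\le KN$ and $b$ is a probability vector with affinely independent support. If $q$ is a square, then $L(q)\le KN$.
\end{lemma}

\begin{proof}
Take logarithms in $|q|\le KN\max_{\alpha\in E}z_\alpha^k$. The first statement is then linear programming duality, with $b$ a basic optimal solution.

Now let $U$ be the support of this solution. Consider the finite set of probability vectors $b$ on $U$ with $k\sum_\alpha b_\alpha\alpha\in(2\Z)^n$, and put $q_b=\prod_\alpha z_\alpha^{kb_\alpha}$. Every such $b$ other than a unit vector $e_\alpha$ is the midpoint of two distinct members $b',b''$ of the set. If $b_\alpha,b_\beta\ge1/k$ for two indices, take $b\pm(e_\alpha-e_\beta)/k$. Otherwise some $b_\alpha\ge1-n/k\ge1/2$, and we take $e_\alpha$ and $2b-e_\alpha$. Since $q_{b'}+q_{b''}-2q_b$ is a square, the maximum of $L(q_b)$ is attained at a unit vector. There it is at most $L(Y)=1$.
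\end{proof}

From now on we also regard the $z_\alpha$ as independent coordinates on $Z=(\R\setminus\{0\})^{\cA}$. We apply $L$ to forms of degree $k$ in $z$ by substituting $z_\alpha=|c_\alpha|^{1/k}x^\alpha$. A \emph{box with corner} $\alpha\in\cA$ is a set
\[
 B=\Big\{a\in\R^{\cA}\,:\,\sum\nolimits_\beta a_\beta=1,\ a_\beta\in I_\beta\text{ for }\beta\ne\alpha\Big\},
\]
where the $I_\beta\subset[0,1)$ are compact intervals of positive length with $\sum_\beta\max I_\beta<1$. When the corner is understood, we write $t_\beta=z_\beta/z_\alpha$ and $u_\beta=k\log|t_\beta|$. The weight of $B$ is
\[
 w_B(z)=\max_{a\in B}\prod_\beta|z_\beta|^{ka_\beta}=|z_\alpha|^k\prod_{\beta\ne\alpha}w_{I_\beta}(t_\beta).
\]

\begin{lemma}\label{le:box}
For every fixed box $B$ there is a finitely supported signed measure $\mu_B$ on $Z$ such that $\int w_B\,d|\mu_B|\le k^C$ and $L(q)=\mu_B(q)$ for all forms $q$ with exponents in $kB$.
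\end{lemma}

\begin{proof}
By finite-dimensional duality, it suffices to show $|L(q)|\le k^C$ when $|q|\le w_B$ on $Z$. Enlarge $kI_\beta$ to the smallest interval $[j_\beta,j_\beta+D_\beta]$ with even integer endpoints. Then $q=z_\alpha^kt^jq_0(t)$, where $q_0$ has degree at most $D_\beta$ in $t_\beta$ and $|q_0|\le W:=\prod_\beta W_\beta$, with $W_\beta=1+t_\beta^{D_\beta}$.

For each $\beta$, choose $D_\beta+1$ real nodes $y_i$ at which the absolute Vandermonde determinant, divided by $\prod_iW_\beta(y_i)$, attains at least half its supremum. Multiply the $i$-th Lagrange polynomial by $W_\beta(y_i)/2$. The resulting polynomials $h_{\beta i}$ satisfy $|h_{\beta i}|\le W_\beta$, so $W_\beta\pm h_{\beta i}$ are sums of squares. By the identity
\[
 2(W'W''\pm h'h'')=(W'+h')(W''\pm h'')+(W'-h')(W''\mp h''),
\]
so are $W\pm\prod_\beta h_{\beta i_\beta}$. Interpolating $q_0$ on the product grid shows that $KW\pm q_0$ are sums of squares for $K=\prod_\beta2(D_\beta+1)\le k^C$.

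Next we write $z_\alpha^kt^j=pp'$ with Laurent monomials $p,p'$ in $x$. If $z_\alpha^k$ is a square in $x$, take $p=p'$. Otherwise $k$ is odd and $\alpha\notin E$. In that case, apply Lemma~\ref{le:monomial} to $z_\alpha^k$, using \eqref{eq:Y}, and pick $\alpha'\in E$ with $b_{\alpha'}\ge1/N$. Then
\begin{equation}\label{eq:odd}
 |z_\alpha|^i/z_{\alpha'}\le k^CY^{(i-1)/k}\quad\text{on }T\qquad(N\le i\le k+1).
\end{equation}
The monomials $z_\alpha^kt^jt_{\alpha'}^{\pm1}$ are squares in $x$, and we let $p,p'$ be their square roots.

In both cases, $W(p^2+p'^2)$ is a sum of $2^N$ monomials of degree $k$ in $z$ that are squares in $x$. The exponent of $z_\alpha$ in each is at least $N$, because $\sum_\beta\max I_\beta<1$. By \eqref{eq:Y} and \eqref{eq:odd}, each is at most $k^CY$ on $T$. So by Lemma~\ref{le:monomial}, their exponents in $x$ lie in $k\conv E$, and $L(W(p^2+p'^2))\le k^C$. The claim now follows from
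\[
 2KW(p^2+p'^2)\pm4q=(KW\pm q_0)(p+p')^2+(KW\mp q_0)(p-p')^2 .\qedhere
\]
\end{proof}

Call a function $G$ on $Z$ \emph{$B$-approximable} if $\sup|G-q|/w_B$ is tiny for some form $q$ with exponents in $kB$. This holds for $z_\alpha^k\prod_\beta g_\beta(t_\beta)$ if each $g_\beta$ is $I_\beta$-approximable. For such $G$ and $q$, the difference $\mu_B(G)-L(q)$ is tiny. Consequently, for boxes with possibly different corners,
\begin{equation}\label{eq:nested}
 \mu_B(G)-\mu_{B'}(G)\text{ is tiny if $B'\subseteq B$ and $G$ is $B'$-approximable.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:power}]
Set $R=\Lambda^{5/4}$, $R'=\Lambda^{3/2}$ and $\Omega=\Lambda/(144N)$. We call a quantity \emph{negligible} if it is $O(e^{-cR})$. Multiplication by $k^C$ preserves this property. Let $B_\alpha$ be the box with corner $\alpha$ and all $I_\beta=[0,1/N]$, and let $\mu_\alpha=\mu_{B_\alpha}$. Since $w_{B_\alpha}\ge|z_\alpha|^k$, every function $G$ on $Z$ satisfies
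\begin{equation}\label{eq:crude}
 |\mu_\alpha(G)|\le k^C\sup_Z|G/z_\alpha^k| .
\end{equation}

\smallskip\noindent\emph{Step 1: a partition of unity.}
In the coordinates of the corner $\alpha$, put $\Theta_{\alpha,v}=\prod_{\beta\ne\alpha}\Phi(v-u_\beta)$. Add independent standard normal variables to the numbers $k\log|z_\beta|$. Then $\int\phi(v)\Theta_{\alpha,v}\,dv$ is the probability that the largest result has index $\alpha$. These probabilities sum to one, so
\[
 L(z_\gamma^k)=\sum_\alpha\int\phi(v)\,\mu_\gamma(\Theta_{\alpha,v}z_\gamma^k)\,dv\qquad(\gamma\in\cA).
\]
By \eqref{eq:crude}, the range $|v|>\Lambda$ contributes a tiny amount.

Let $|v|\le\Lambda$ and $\gamma\ne\alpha$. Consider the three boxes with corner $\alpha$, with $I_\beta=[0,1/(4N^2)]$ for $\beta\ne\alpha,\gamma$, and with $I_\gamma$ equal to
\[
 [0,\tfrac1N],\qquad[1-\tfrac1N,1-\tfrac1{2N}],\qquad[0,1-\tfrac1{2N}].
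\]
The first lies in $B_\alpha$, the second lies in $B_\gamma$, and both lie in the third. Since $z_\gamma^k=\pm z_\alpha^ke^{u_\gamma}$, Lemma~\ref{le:approx}(1),(2) shows that $\Theta_{\alpha,v}z_\gamma^k$ is approximable in the first two boxes. By \eqref{eq:nested}, we may replace $\mu_\gamma$ by $\mu_\alpha$. So, up to a tiny error,
\[
 L(F)=\sum_\alpha\int_{-\Lambda}^{\Lambda}\phi(v)\,\mu_\alpha(\Theta_{\alpha,v}F)\,dv .
\]

Fix $\alpha$ and $v$. Expand $\Theta_{\alpha,v}$ using $\Phi(v-u)=\Phi(-R'-u)+\int_{-R'}^v\phi(w-u)\,dw$. This gives a sum over the partitions $\cA\setminus\{\alpha\}=S\cup S'$ of integrals over $w\in[-R',v]^S$ of the functions
\[
 G=\prod_{\beta\in S}\phi(w_\beta-u_\beta)\prod_{\gamma\in S'}\Phi(-R'-u_\gamma).
\]
Let $F_S$ consist of the terms of $F$ indexed by $S\cup\{\alpha\}$. Since $e^u\Phi(-R'-u)\le Ce^{-R'}$, the number $\mu_\alpha(G(F-F_S))$ is negligible by \eqref{eq:crude}. To prove \eqref{eq:aim}, it therefore suffices to show that, uniformly in $S$ and $w$,
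\begin{equation}\label{eq:cell}
 \mu_\alpha(GF_S)\ge-Ce^{-cR}.
\end{equation}

\smallskip\noindent\emph{Step 2: relations among the monomials.}
The points $u(x)$ with $x\in T$ form an affine subspace $\cU\subseteq\R^{S\cup S'}$. Call $\nu\in\R^{S\cup S'}$ a \emph{relation} if $\sum_\beta\nu_\beta(\beta-\alpha)=0$. Then $\nu\cdot u$ has a constant value $\kappa_\nu$ on $\cU$, and we put $\ell_\nu(u)=\nu\cdot u-\kappa_\nu$. If $\nu$ is integral and $\zeta\in\frac2k\Z$, then $e^{\zeta\ell_\nu}=e^{-\zeta\kappa_\nu}t^{k\zeta\nu}$ is a monomial in $t$ that becomes $1$ after substitution.

Let $B'$ be the box with corner $\alpha$, with $I_\beta=[\frac1{3N},\frac2{3N}]$ on $S$ and $I_\gamma=[0,\frac1{2N}]$ on $S'$. Suppose that $G'$ is $B'$-approximable, that $\|\zeta\nu\|_\infty\le\frac1{3N}$, that $\zeta\nu_\gamma\ge0$ on $S'$, and that $e^{-\zeta\kappa_\nu}$ is moderate. Then
\begin{equation}\label{eq:shift}
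 \mu_\alpha(G')-\mu_\alpha(G'e^{\zeta\ell_\nu})\ \text{ is tiny.}
\end{equation}
Indeed, if $q$ approximates $G'$ in $B'$, then $qe^{\zeta\ell_\nu}$ approximates $G'e^{\zeta\ell_\nu}$ in $B_\alpha$, and $L$ takes the same value on both forms.

Extend $w$ to a vector $\bar w\in\R^{S\cup S'}$ with entries $-R'$ on $S'$. We distinguish two cases, according to whether $\cU$ meets the polyhedron
\[
 \mathcal Q=\{u\,:\,|u_\beta-w_\beta|\le R\text{ on }S,\ \ u_\gamma\le-R'+R\text{ on }S'\}.
\]

\smallskip\noindent\emph{Step 3: the case $\mathcal Q\cap\cU=\emptyset$.}
By separation, there is a relation $\nu$ with $\nu_\gamma\ge0$ on $S'$ and $\kappa_\nu>\nu\cdot\bar w+R\|\nu\|_1$. This inequality is linear in $\nu$ on each orthant. So we may take for $\nu$ the primitive integral generator of an extreme ray of the cone of relations in some orthant. The list of these vectors is finite and depends only on $\cA$. In particular, $\kappa_\nu\ge-CR'$ and $\ell_\nu(u)\le\nu\cdot(u-\bar w)-R$.

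Choose $\zeta\in\frac2k\Z$ with $\frac1{6N}\le\zeta\|\nu\|_\infty\le\frac1{3N}$. By Lemma~\ref{le:approx}(2),(3), we can apply \eqref{eq:shift} to $G'=GF_S$. Since $e^{w_\beta}\le k$ on $S$ and $\nu_\gamma\ge0$ on $S'$, we have $|GF_Se^{\zeta\ell_\nu}|\le Cke^{-\zeta R}|z_\alpha|^k$ on $Z$. Now \eqref{eq:crude} gives \eqref{eq:cell}.

\smallskip\noindent\emph{Step 4: the case $\mathcal Q\cap\cU\ne\emptyset$.}
In this step $u$ denotes a point of $\R^S$, which is a single point if $S=\emptyset$. Let $\Pi$ be the orthogonal projection of $\R^S$ onto the image of $\cU$ in $\R^S$. If $|u-w|\le2R$, then $\Pi u$ lies within $CR$ of the image of any point of $\mathcal Q\cap\cU$. So there is $x\in T$ with $(u_\beta(x))_{\beta\in S}=\Pi u$ and $u_\gamma(x)\le-R'/2$ on $S'$. The signs of the $x_i$ can be chosen freely. At such a point $x$ we have
\begin{equation}\label{eq:FS}
 F_S(x)\ge\tfrac\eps2F_S^\sharp(x).
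\end{equation}
Moreover, \eqref{eq:Y} shows that $S\cup\{\alpha\}$ meets $E$. Hence the set
\[
 J=\{j\in\{0,1\}^S\,:\,z_\alpha^kt^j\text{ is a square in }x\}
\]
is non-empty.

Fix $s\in\{\pm1\}^S$, and let $\mathbf 1_s$ be the indicator function of the subset of $Z$ where $\sgn t_\beta=s_\beta$ on $S$. It suffices to bound $\mu_\alpha(\mathbf 1_sGF_S)$ from below.

Write $(\Pi u)_\beta=u_\beta+\sum_\nu\zeta_{\beta\nu}\ell_\nu(u)$, where $\nu$ runs through a fixed integral basis of the relations supported on $S$. The numbers $\zeta_{\beta\nu}$ do not depend on the coefficients of $f$, and $|\kappa_\nu|\le CR'$ because $\mathcal Q$ meets $\cU$. Round the $\zeta_{\beta\nu}$ to $\frac2k\Z$. This gives affine functions $\tilde u_\beta$ with $\tilde u_\beta=(\Pi u)_\beta+O(R/k)$ for $|u-w|\le2R$. Put
\[
 H(u)=\sgn(c_\alpha)+\sum_{\beta\in S}\sgn(c_\beta)s_\beta^k\,e^{\tilde u_\beta}.
\]
Applying \eqref{eq:shift} a bounded number of times to each term, we see that $\mu_\alpha(\mathbf 1_sGF_S)$ and $\mu_\alpha(\mathbf 1_sGz_\alpha^kH)$ differ by a tiny amount.

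\smallskip\noindent\emph{Claim.} Let $j\in J$, and let $H_0$ be $H$ or one of its terms. If $s^jH_0\ge\frac\eps4H_0^\sharp$ for $|u-w|\le2R$, then the negative part of $\mu_\alpha(\mathbf 1_sGz_\alpha^kH_0)$ is tiny.

\smallskip
The claim implies \eqref{eq:cell}. If $s^j$ takes both values as $j$ ranges over $J$, we apply it to each term of $H$ with a suitable $j$. Otherwise $s^i=1$ for all $i\in\Z^S$ such that $t^i$ is a square in $x$, because $J$ is a coset of this group modulo two. By linear algebra over $\Z/2\Z$, the vector $s$ is then the sign vector of $(t_\beta(x))_{\beta\in S}$ for some choice of the signs of $x$. For this choice, $z_\alpha^k$ has sign $s^j$. Since $R/k=o(\eps)$, inequality \eqref{eq:FS} shows that the claim applies to $H_0=H$.

To prove the claim, apply Lemma~\ref{le:local} to $s^jH_0$ with $\eps/4$ in place of $\eps$. This is possible because $\eps\Lambda^4$ is large. We get
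\[
 \mathbf 1_sGz_\alpha^kH_0=\int s^j\,\mathbf 1_sGz_\alpha^k\,\chi(u-u_0)^2Q_{u_0}(u-u_0)\,du_0 .
\]
The coefficients of $Q_{u_0}$ are at most a moderate multiple of $e^{C|u_0-w|}$. Because of the Gaussian factors in $G$ and $\chi$, the integrand is at most a moderate multiple of $e^{-c|u_0-w|^2}|z_\alpha|^k$ in absolute value. By \eqref{eq:crude}, the range $|u_0-w|>R$ contributes a tiny amount.

For $|u_0-w|\le R$, the polynomial $Q_{u_0}$ is a sum of boundedly many squares $Q^2$, where $Q$ is quadratic with moderate coefficients. The corresponding part of the integrand is
\[
 z_\alpha^kt^j\,g^2\prod_{\gamma\in S'}\Phi(-R'-u_\gamma),
\]
where
\[
 g=\mathbf 1_s\,|t^j|^{-1/2}\chi(u-u_0)Q(u-u_0)\prod_{\beta\in S}\phi(w_\beta-u_\beta)^{1/2}.
\]
Expanding $Q$ writes $g$ as a linear combination, with moderate coefficients, of boundedly many products of functions from Lemma~\ref{le:approx}(3). By the choice of $\Omega$, these functions are $[\frac1{6N},\frac1{3N}]$-approximable. Let $p$ be the resulting polynomial approximation of $g$. Each $\Phi(-R'-u_\gamma)$ has a $[0,\frac1{2N}]$-approximation $p_\gamma$. We make $p_\gamma$ non-negative, and hence a sum of squares, by adding a tiny multiple of $1+t_\gamma^i$ with an even $i\in[\frac k{2N},\frac kN]$.

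The form $z_\alpha^kt^jp^2\prod_\gamma p_\gamma$ approximates this part of the integrand in $B_\alpha$. It becomes a sum of squares in $x$, so $L$ is non-negative on it. Integrating over $|u_0-w|\le R$ proves the claim, and with it \eqref{eq:aim}.

\smallskip\noindent\emph{Step 5: conclusion.}
The cone of sums of squares of degree at most $D$ is closed, and functionals with $L(Y)>0$ are dense in its dual. So \eqref{eq:aim} shows that $F+Y/k$ is a sum of squares. Apply this to
\[
 \tilde f=f-\frac\eps2\sum_{\alpha\in E}|c_\alpha|x^\alpha\ \in\ P_{\eps/3}(\cA),
\]
with associated polynomials $\tilde F$ and $\tilde Y$. Then $F=(\tilde F+\tilde Y/k)+(\eps Y/2-\tilde Y/k)$. For $k\ge3/\eps$, the second bracket is a sum of squares of monomials.
\end{proof}

\section{The size of approximate lifts}\label{se:size}

We now show that no lift improves on power substitution, apart from the constant in the exponent.

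\begin{thm}\label{th:main}
Let $n\ge3$ and let $d\ge4$ be even. There are $c,C>0$ such that the following hold for all sufficiently small $\eps>0$.
\begin{enumerate}
\item Some cone $\cC$ with $P_\eps(\cA_d)\subseteq\cC\subseteq P_0(\cA_d)$ has a lift consisting of a single semidefinite block of order at most $\exp(C\eps^{-1/4})$.
\item Every lift of every cone $\cC$ with $P_\eps(\cA_d)\subseteq\cC\subseteq P_0(\cA_d)$ has block size at least $\exp(c\eps^{-1/4})$.
\end{enumerate}
For $n=2$ and even $d\ge6$, statement $(1)$ holds as well, and $(2)$ holds with $\exp(c\eps^{-1/6})$.
\end{thm}

Letting $\eps\to0$ shows that in all these cases $P_0(\cA_d)$ has no lift. Thus Scheiderer's theorem remains true when exponential and power cones are allowed.

\begin{cor}\label{co:sharp}
For forms of even degree $d\ge4$ in at least four variables, the bound in Corollary~\ref{co:forms} is optimal up to the value of $C$.
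\end{cor}

As in Scheiderer's work \cite{Sch}, we shrink a non-negative polynomial that is not a sum of squares into a small neighborhood of a point. The quantitative input is that the number of terms of an exponential sum controls its growth off the real axis.

\begin{lemma}\label{le:growth}
For every $\Delta>0$ there are $r_0,C>0$ such that every univariate $m$-term sum $g$ with exponents in $[-\Delta,\Delta]$ satisfies
\[
 |g(z)|^2\le Cm^2\int_\R g(t)^2e^{-3\Delta|t|}dt\qquad(z\in\mathbb C,\ |z|\le r_0).
\]
\end{lemma}

\begin{proof}
By scaling, let $\Delta=1$. Put $r_0=\pi/16$. Let $\lambda_j$ be the exponents of $g$, and define
\[
 M(\lambda)=e^{\lambda z}\Big(1-\prod_j\big(-\tan^2(r_0(\lambda-\lambda_j))\big)\Big),\qquad|\operatorname{Re}\lambda|\le3 .
\]
On this strip, each factor of the product has modulus at most one and differs from one by at most $4e^{-2r_0|\operatorname{Im}\lambda|}$. Hence $|M(\lambda)|\le Cme^{-r_0|\operatorname{Im}\lambda|}$. The integral
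\[
 \mu(t)=\frac1{2\pi}\int M(a+i\omega)e^{-(a+i\omega)t}d\omega
\]
does not depend on $a\in[-3,3]$, so $|\mu(t)|\le Cme^{-3|t|}$. Fourier inversion gives $\int e^{\lambda_jt}\mu(t)\,dt=M(\lambda_j)=e^{\lambda_jz}$. Thus $g(z)=\int g(t)\mu(t)\,dt$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

Fix a polynomial $q$ of degree $2r\le d$ in $n$ variables that is not a sum of squares. With $\mathbf 1$ the all-ones vector and $0<\delta\le1$, put
\[
 f_\delta(x)=\delta^{2r}q\Big(\frac{x-\mathbf 1}\delta\Big)\Big(\frac{1+|x|^2}{1+n}\Big)^{d/2-r}.
\]
The coefficients of $f_\delta$ are bounded independently of $\delta$.

\begin{lemma}\label{le:terms}
There is $c>0$ such that, if $f_\delta(e^\xi)$ is a pointwise convergent series of squares of $m$-term sums with $m\ge2$, then $\log m\ge c/\delta$.
\end{lemma}

\begin{proof}
Let $f_\delta(e^\xi)=\sum_jg_j(\xi)^2$ and $\Lambda=\log m$. We may assume $\delta\Lambda\le1$. Constants depend only on $q$ and $d$. We have $f_\delta(e^\xi)\le Ce^{d|\xi|}$ everywhere, and $f_\delta(e^\xi)\le C(\delta+|\xi|)^{2r}$ on any fixed bounded set.

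Fix $J\in\N$, a point $\xi_0$ with $|\xi_0|\le\delta$ and a unit vector $\theta$. Put $G(z)=(g_j(\xi_0+z\theta))_{j\le J}$. By the growth bound, the exponents of the components of $G$ lie in $[-d/2,d/2]$. Summing Lemma~\ref{le:growth} over $j$ gives $\|G(z)\|\le Cm$ for $|z|\le r_0$, in the Euclidean norm. On $[-r_0,r_0]$ we have $\|G(t)\|\le C|t+i/\Lambda|^r$.

The function $\log\|G(z)/(z+i/\Lambda)^r\|$ is subharmonic on the upper half-disc of radius $r_0$. It is at most $C$ on the diameter and at most $C+\Lambda$ on the arc. The harmonic measure of the arc at $z$ is $O(|z|)$. Since $G$ is real on the real axis, it follows that
\[
 \|G(z)\|\le C\Lambda^{-r}\qquad\text{for }|z|\le r_0/(2\Lambda).
\]
Cauchy's estimate gives $\|G^{(r+1)}(0)\|\le C\Lambda$.

Now consider $U(y)=\delta^{-r}(g_j(\delta y))_{j\le J}$ on the unit ball. It is bounded by $C$, and its directional derivatives of order $r+1$ are bounded by $C\delta\Lambda$. So $U$ lies within $C\delta\Lambda$ of its Taylor polynomial $U_r$ of degree $r$ at the origin. By Dini's theorem, $\|U\|^2$ converges uniformly to $\delta^{-2r}f_\delta(e^{\delta y})=q(y)+O(\delta)$ as $J\to\infty$. For large $J$, the sum of squares $\|U_r\|^2$ is therefore within $C\delta\Lambda$ of $q$ on the unit ball. The sums of squares of degree at most $2r$ form a closed cone that does not contain $q$. Hence $\delta\Lambda\ge c$.
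\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} and Corollary~\ref{co:sharp}]
For (1), let $k$ be the least odd integer allowed by Theorem~\ref{th:power}, and let $\cC$ be the cone of all $f\in\R^{\cA_d}$ such that $f(x^k)$ is a sum of squares. Gram matrices give a lift of order $\binom{n+kd/2}{n}$.

For (2), take $r=2$ if $n\ge3$ and $r=3$ if $n=2$. By Hilbert's theorem \cite{Hil}, there is a non-negative polynomial $q$ of degree $2r$ that is not a sum of squares. After adding a small multiple of $(1+|y|^2)^r$, we may assume $q(y)\ge c_1(1+|y|^2)^r$ with $c_1>0$. Then
\begin{equation}\label{eq:margin}
 f_\delta\ge c_2\delta^{2r}(1+|x|^2)^{d/2}\ge c_3\delta^{2r}f_\delta^\sharp .
\end{equation}
For $\delta=(\eps/c_3)^{1/(2r)}$, all rescalings of $f_\delta$ lie in $P_\eps(\cA_d)\subseteq\cC$. Theorem~\ref{th:structure} and Lemma~\ref{le:terms} give $\log m\ge c\eps^{-1/(2r)}$ for the block size $m$.

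For the corollary, take $r=2$ and let $p$ be the homogenization of $f_\delta$. By \eqref{eq:margin}, the ratio of its minimum to its maximum on the sphere is at least $c\delta^4$. If $p(x^k)$ is a sum of squares, then $f_\delta(e^\xi)$ is a sum of squares of $\binom{n+kd/2}{n}$-term sums. By Lemma~\ref{le:terms}, $\log k\ge c/\delta$ for small $\delta$.
\end{proof}

\subsection*{The dual viewpoint}

Let $M_d\subseteq\R^{\cA_d}$ be the closed convex cone generated by the vectors $(x^\alpha)_{\alpha\in\cA_d}$ with $x\in\R_{\ge0}^n$. For $0<\eps<1$, consider the closed convex cone
\[
 M_{d,\eps}=\{v\,:\,\text{there is }y\in M_d\text{ with }|v_\alpha-y_\alpha|\le\eps y_\alpha\text{ for all }\alpha\in\cA_d\}.
\]

\begin{cor}\label{co:moments}
For $n\ge3$ and even $d\ge4$, the least block size of a lift of a cone $\mathcal D$ with $M_d\subseteq\mathcal D\subseteq M_{d,\eps}$ is $\exp(\Theta(\eps^{-1/4}))$ as $\eps\to0$.
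\end{cor}

\begin{proof}
Identify $\R^{\cA_d}$ with $\R^{2\cA_d}$ by $f\mapsto f(x^2)$. Then $M_d^*=P_0(2\cA_d)$ and $M_{d,\eps}^*=P_\eps(2\cA_d)$. Let $\pi(V\cap K)$ be a lift of a full-dimensional cone, reduced as in the proof of Theorem~\ref{th:structure}. A functional $y$ lies in the dual cone if and only if $y\circ\pi$ agrees on $V$ with some $b\in K^*$, and then $y$ is a linear function of $b$. So the dual cone has a lift over $K^*$, of no larger block size.

It remains to treat cones between $P_\eps(2\cA_d)$ and $P_0(2\cA_d)$. The proof of Theorem~\ref{th:main} applies to them, with $f_\delta(x^2)$ in place of $f_\delta$.
\end{proof}

In the same way, Corollary~\ref{co:sonc} says that $(C_{\sonc}(2\cA_d))^*$, the cone described in \cite{DNT}, is the smallest closed scale-invariant cone that contains $M_d$ and has a lift of block size two.

\section{Concluding remarks and open problems}

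For two variables and $d\ge6$, Theorem~\ref{th:main} leaves the exponent between $1/6$ and $1/4$. A bivariate analogue of Lemma~\ref{le:cubic}, for quintics and $|y|^6$, is a natural route to the smaller value. We have also not tracked how the constants depend on $n$ and $d$.

Theorem~\ref{th:power} holds for every support, but the lower bound needs a support that is rich enough to contain the polynomials $f_\delta$. For copositive matrices of order at least five, the block size must tend to infinity as $\eps\to0$ or an exact lift must exist in some limiting sense, and \cite{BKT} rules out exact semidefinite lifts; we do not know the rate of growth in this case. Finally, it remains open whether every semialgebraic cone with a lift in the sense of Definition~\ref{de:lift} has a purely semidefinite one.

\end{document}
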